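\documentclass[amsmath,amssymb,aps,pre,onecolumn]{revtex4-2}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Small Entropy Deficit Tunes Zero-Field Paramagnetic Mean-Field Spin Glasses to a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probability vector drawn from a low-entropy level set of the simplex splits into a fluid and a condensate. We study the corresponding question for Gibbs distributions of binary spins. The couplings come from a Gaussian mixed $p$-spin ensemble without external field, at any inverse temperature $\beta$ in its paramagnetic phase. We prove that fixing the entropy per spin slightly below its typical value creates a phase transition, whose location tends to $\beta$ as the deficit tends to zero. If there are no pairwise interactions, the transition is of first order and lies exactly at $\beta$, for a whole interval of entropies. All level sets in this interval have the same probability to exponential order, and their typical members consist of a fluid and a condensate, both of macroscopic mass. For pure $p$-spin models with $p\ge3$ and small $\beta$, we determine the interval, the probability and the condensate mass exactly.
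\end{abstract}

\maketitle

\section{Introduction}

A probability vector $\bm\pi$ sampled uniformly from a high-dimensional simplex has a Shannon entropy $H(\bm\pi)$ close to a typical value $H^\triangle$. Arenaza, Risau-Gusman, Samengo and Hern\'andez \cite{source} asked what $\bm\pi$ looks like when its entropy is fixed at a lower value $H_0$. Their saddle-point analysis finds a fluid of small components and one condensed component, whose mass is asymptotically
\begin{equation}\label{eq:simplex}
\alpha=1-H_0/H^\triangle .
\end{equation}
This is an instance of constraint-driven condensation \cite{SEM,ChatterjeeNam}, a theory built on independent components.

The distributions used to describe neurons or protein sequences are different. They are Gibbs distributions $\pi_\sigma\propto e^{\beta U(\sigma)}$, in which exponentially many components are tied together by polynomially many couplings. Such models, when fitted to data, often lie close to a phase transition \cite{MoraBialek}. Proposed explanations include latent variables \cite{SNM} and the geometry of the map from data to couplings \cite{MM,CL}. We therefore ask: what does a typical Gibbs distribution of prescribed entropy look like, and is it close to a transition?

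We answer this question for zero-field Gaussian mixed $p$-spin models, at any $\beta$ in the paramagnetic phase. An unconstrained sample has no transition near $\beta$. We show that a sample whose entropy per spin is slightly too low does have one (Theorem~\ref{thm:tune}). If all interactions involve at least three spins, the sample sits exactly at a first-order transition, and it stays there while the entropy varies over an interval (Theorem~\ref{thm:coex}). The two coexisting phases play the roles of the fluid and the condensate of Ref.~\cite{source}. For pure $p$-spin models with $p\ge3$ at small $\beta$, we obtain an exact counterpart of Eq.~\eqref{eq:simplex} (Theorem~\ref{thm:exact}).

The closest earlier work concerns rare values of the free energy and of the ground-state energy \cite{Talagrand,PR,NH,CGKLM,Pei}, approached mostly through moments of the partition function. Parisi and Rizzo \cite{PR} found that, in the paramagnetic phase, the saddle point governing these moments appears discontinuously. They explained this in the random energy model, where one level is pulled out of the band. Moments determine only the convex envelope of a rate function. The samples needed here lie where the rate function differs from that envelope, so we estimate their probability directly.

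\section{Microcanonical description of an ensemble of interacting models}

\subsection{The ensemble and its level sets}

Let $\xi(x)=\sum_{p=2}^Pc_px^p$, with $c_p\ge0$ and $\xi(1)=1$. For $x\in\mathbb R^N$ put
\begin{equation}
U(x)=\sum_{p=2}^P\frac{\sqrt{c_p}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},
\end{equation}
where the couplings $g$ are independent standard Gaussians. Thus $\EE\,U(x)U(x')=N\xi(x\cdot x'/N)$. The Gibbs distribution on $\{\pm1\}^N$ at inverse temperature $b$ is $\pi^b_\sigma\propto e^{bU(\sigma)}$. For $B\subset\{\pm1\}^N$ define
\begin{equation}
W_b(B)=2^{-N}\sum_{\sigma\in B}e^{bU(\sigma)-Nb^2/2},\qquad W_b=W_b(\{\pm1\}^N),\qquad F(b)=\frac1N\log W_b .
\end{equation}
So $F$ is the excess of the free energy over its annealed value. The \emph{paramagnetic phase} is the interval $0<b<\beta_c$, where $\beta_c=\sup\{b:\EE F(b)\to0\}$ is positive and finite.

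We fix $\beta\in(0,\beta_c)$ and write $\bm\pi=\bm\pi^\beta$. Its typical entropy per spin is $h^\triangle=\log2-\beta^2/2$. We measure energies and components from their typical values,
\begin{equation}\label{eq:sz}
s_\sigma=\frac{U(\sigma)}N-\beta,\qquad z_\sigma=h^\triangle+\frac1N\log\pi_\sigma=\beta s_\sigma-F(\beta).
\end{equation}
The \emph{entropy deficit} is
\begin{equation}\label{eq:deficit}
d=h^\triangle-\frac{H(\bm\pi)}N=\sum_\sigma\pi_\sigma z_\sigma=\beta F'(\beta)-F(\beta).
\end{equation}
Since $F(b)+b^2/2$ is convex,
\begin{equation}\label{eq:tangent}
F(b)\ge F(\beta)+(b-\beta)F'(\beta)-\tfrac12(b-\beta)^2 .
\end{equation}

The level set of deficit $\delta$ is the shell $\cL_\delta=\{|d-\delta|\le\varepsilon_N\}$. Its width is any sequence with $\varepsilon_N\to0$ and $\varepsilon_N=e^{-o(N)}$. The microcanonical ensemble is $\PP_\delta=\PP(\,\cdot\mid\cL_\delta)$, and $N\to\infty$ at fixed $\delta$.

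\subsection{The typical members of a level set}

\begin{theorem}\label{thm:tune}
Let $\xi$ be any mixture as above and $0<\beta<\beta_c$. There are constants $0<c<C$, and for every $u\in(0,\beta)$ a number $\delta_0>0$, such that the following holds for $0<\delta<\delta_0$.

(a) For large $N$, $e^{-CN}\le\PP(\cL_\delta)\le e^{-cN}$.

(b) In $\PP_\delta$-probability, $F\to0$ uniformly on $[0,\beta-u]$, while $F(\beta+w)\ge\delta w/\beta-w^2/2-o(1)$ for each $w>0$.

Hence every subsequential limit in law of $F$ under $\PP_\delta$ almost surely fails to be analytic at some point of $[\beta-u,\beta]$.
\end{theorem}

The constraint does not simply strengthen the couplings. Changing their mean square by a fixed amount has probability at most $e^{-c'N^2}$, so by (a) it stays at its typical value.

\begin{theorem}\label{thm:coex}
Let $c_2=0$ and $0<\beta<\beta_c$. There are $\ell_0>0$ and a sequence $I_N$, bounded away from $0$ and $\infty$, such that the following holds for every $\delta\in(0,\ell_0)$.

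(a) $\PP(\cL_\delta)=e^{-NI_N+o(N)}$.

(b) For every $\epsilon>0$ there is $\epsilon'>0$ such that, with $\PP_\delta$-probability tending to one, all but $e^{-\epsilon'N}$ of the mass of $\bm\pi$ lies on the fluid $\{|z_\sigma|\le\epsilon\}$ and the condensate $\{z_\sigma\ge\ell_0-\epsilon\}$. The mass $\alpha=\bm\pi\{z_\sigma\ge\ell_0/2\}$ satisfies
\[
\delta/h^\triangle-\epsilon\le\alpha\le\delta/\ell_0+\epsilon .
\]

(c) If $1/N\ll w_N\ll1$, then in $\PP_\delta$-probability
\[
H(\bm\pi^{\beta-w_N})/N\to h^\triangle,\qquad H(\bm\pi^{\beta+w_N})/N\le h^\triangle-\ell_0+o(1).
\]
\end{theorem}

The exponent in (a) does not depend on $\delta$. Part (c) places $\beta$ inside the $1/N$ window of a first-order transition, with latent entropy at least $\ell_0$ per spin.

To state the exact result, let $Z$ be a standard Gaussian and define
\begin{equation}\label{eq:Lambda}
\Lambda_b(\theta,q)=\log\EE\cosh^\theta\!\big(Z\sqrt{\hat q}\big)-\frac{\theta\hat q}2-\frac{\theta(\theta-1)}2\,\hat c,
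\qquad \hat q=b^2\xi'(q),\quad \hat c=b^2\big[q\xi'(q)-\xi(q)\big].
\end{equation}
This is the replica-symmetric functional with $\theta$ replicas \cite{PR,NH}. Put
\[
i(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad j(q)=i(\sqrt q).
\]
For $p\ge3$ the function $j(q)^2/q^p$ has a unique minimiser $q_p\in(0,1)$ (Appendix~\ref{app:saddle}). Set $\vartheta_p=j(q_p)/q_p^p$.

\begin{theorem}\label{thm:exact}
Let $\xi(x)=x^p$ with $p\ge3$. There is $\beta_0(p)>0$ such that the following holds for $0<\beta<\beta_0$. The equations $\partial_\theta\Lambda_\beta=\partial_q\Lambda_\beta=0$ have exactly one solution with $(\beta^2\theta,q)$ in a certain fixed neighbourhood of $(\vartheta_p,q_p)$, and this pair tends to $(\vartheta_p,q_p)$ as $\beta\to0$. Define
\begin{equation}
I=-\Lambda_\beta(\theta,q),\qquad \ell=(\theta-1)\beta^2q^p .
\end{equation}
Then Theorem~\ref{thm:coex} holds with $I_N=I$ and $\ell_0=\ell$, and the condensate may be taken to be $\{|z_\sigma-\ell|\le\epsilon\}$. In particular, for $0<\delta<\ell$,
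\begin{equation}\label{eq:lever}
\alpha\to\delta/\ell\qquad\text{in $\PP_\delta$-probability.}
\end{equation}
For $\delta>\ell$, $\liminf-\frac1N\log\PP(\cL_\delta)>I$.
\end{theorem}

As $\beta\to0$ we have $\ell\to j(q_p)$. This is about $0.57$ for $p=3$, out of a total entropy range of $\log2\approx0.69$. Letting next $p\to\infty$ gives $\ell\to\log2$, and Eq.~\eqref{eq:lever} becomes Eq.~\eqref{eq:simplex}.

\section{The cost of an ordered state}

The proofs rest on two facts. Any excess free energy, however small, has an exponential cost bounded away from zero. This cost decreases strictly with $b$. The cheapest way to lower the entropy is therefore to create an ordered state that only just matters at $b=\beta$. This section establishes the two facts. Lemmas~\ref{lem:basic}--\ref{lem:spike} are proved in Appendices~\ref{app:gauss}--\ref{app:spike}.

\subsection{Rates in the original and planted ensembles}

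\begin{lemma}\label{lem:basic}
(a) For $b<\beta_c$ and $\epsilon>0$, $\PP(F(b)<-\epsilon)$ decays faster than any exponential in $N$.

(b) If $\delta>0$ and $\PP(d\ge\delta)\ge e^{-O(N)}$, then $\PP(\cL_\delta)\ge e^{-o(N)}\,\PP(d\ge\delta)$.
\end{lemma}

The \emph{planted ensemble} is $d\PP^*_b=W_b\,d\PP$. It is obtained by drawing $\sigma$ uniformly and adding $bN\xi(\sigma\cdot x/N)$ to $U(x)$. For events invariant under flips of individual spins, we may take $\sigma=\bm1=(1,\dots,1)$. The couplings are then shifted standard Gaussians.

Ordered states are detected by \emph{caps} $A_v=\{\sigma:\sigma\cdot v\ge r\sqrt N\}$, where $|v|=1$ and $0<r<1$. Put $X_r(b)=\max_v\frac1N\log W_b(A_v)$, so that $X_r\le F$.

\begin{lemma}\label{lem:gap}
(a) For $b<\beta_c$, $F(b)\to0$ in $\PP_b^*$-probability.

(b) For $\beta_1<\beta_c$ and $0<r<1$, there is $\gamma>0$ such that $\PP(X_r(b)\le-\gamma)\to1$ for every $b\le\beta_1$.
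\end{lemma}

Let $\Psi$ be $F(b)$ or $X_r(b)$. It is a convex function of the couplings with Lipschitz constant $b/\sqrt N$. With $\Phi$ the normal distribution function, let $A(y)=N^{-1/2}\Phi^{-1}(\PP(\Psi\le y))$. Then $A$ is concave by Ehrhard's inequality \cite{Ehrhard}, and its slope is at least $1/b$ by Gaussian isoperimetry. Considering the single term $\sigma=\bm1$ gives $A(y)\le(y+\log2+b^2/2)/b$. Above the median, $\PP(\Psi>y)=e^{-NA(y)^2/2+o(N)}$. The same statements hold under $\PP_b^*$.

Consequently, along subsequences, the \emph{rates}
\begin{align*}
J_b(y)&=-\lim\tfrac1N\log\PP(F(b)>y)&&(y>0),\\
J^*_b(y)&=-\lim\tfrac1N\log\PP_b^*(F(b)>y)&&(y>0),\\
J^r_b(y)&=-\lim\tfrac1N\log\PP(X_r(b)>y)&&(y>-\gamma)
\end{align*}
exist. They are continuous and strictly increasing, and their square roots are concave. It suffices to prove the theorems along such subsequences, because every constant chosen below is independent of the subsequence.

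For $y\le1$ and $\beta/2\le b<\beta_c$, all rates are at most a constant $L_0$. By concavity,
\begin{equation}\label{eq:lip}
J_b^r\text{ is }(4L_0/\gamma)\text{-Lipschitz on }[-\gamma/2,1],\qquad J_b^r(0)\ge\gamma^2/2b^2 .
\end{equation}
We call an event \emph{negligible} if its probability is $O(e^{-LN})$, with $L=2L_0+\beta_c^2+2$. Since $\EE W_b^2\le e^{Nb^2}$, its planted probability is then $O(e^{-(L_0+1)N})$. Write $q(x)=|x|^2/N$. By the usual net bound on Gaussian tensors, there is $M$ such that the degree-$p$ part of $U$ satisfies
\begin{equation}\label{eq:norm}
|\nabla U^{(p)}(x)|\le M\sqrt N\,q(x)^{(p-1)/2}\qquad\text{for all $x$ and $p$,}
\end{equation}
outside a negligible event. We always discard that event.

\begin{lemma}\label{lem:mono}
For $0<b<b'<\beta_c$ and $y>0$,
\[
J_b(y)=y+J_b^*(y),\qquad b^2J_b^*(y)\ge b'^2J_{b'}^*(y).
\]
\end{lemma}

We call $I(b)=J_b(0^+)$ the \emph{barrier}. Lemma~\ref{lem:mono} gives
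\begin{equation}\label{eq:mono}
J_b(y)\ge I(b)+y,\qquad I(b)\ge(b'/b)^2\,I(b').
\end{equation}

\subsection{Pure states}

For a distribution $\nu$ on the cube put $f_b(\nu)=\frac1N[b\langle U\rangle_\nu+H(\nu)]-\log2-b^2/2$. Then $F(b)=\max_\nu f_b(\nu)$, and
\begin{equation}\label{eq:fb}
f_\beta\big(\bm\pi(\cdot\mid B)\big)=\tfrac1N\log W_\beta(B),\qquad f_b(\nu)=f_\beta(\nu)+(b-\beta)\langle s\rangle_\nu-\tfrac12(b-\beta)^2 .
\end{equation}
We call $\nu$ \emph{$\eta$-pure} if its covariance matrix has Frobenius norm at most $\eta N$. Such distributions are controlled by the Thouless--Anderson--Palmer functional \cite{TAP}
\begin{equation}
\cT_b(m)=\frac{bU(m)}N-\frac1N\sum_ki(m_k)-\frac{b^2}2\big[\xi(q)+(1-q)\xi'(q)\big],\qquad q=q(m),\quad m\in[-1,1]^N .
\end{equation}

\begin{lemma}\label{lem:pure}
(a) For $\eta>0$ there is $k$ such that every $\nu$ has a set $B$ with $\nu(B)\ge2^{-k-1}$ and $\nu(\cdot\mid B)$ $\eta$-pure.

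(b) Fix $b,\epsilon>0$. If $\eta$ is small, then outside a negligible event every $\eta$-pure $\nu$, with mean $m$, satisfies $f_b(\nu)\le\cT_b(m)+\epsilon$.

(c) If $b$ is below a constant depending only on $\xi$, then $F(b)\ge\max_m\cT_b(m)-\epsilon$ outside a negligible event.
\end{lemma}

Part (a) is the pinning lemma \cite{pinning}. Parts (b) and (c) adapt the uniform concentration idea of Chen, Panchenko and Subag \cite{CPS}, which Pei has applied to large deviations \cite{Pei}. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\text{an $\eta$-pure $\nu$ with $q(m)\ge4r^2$ and $\eta\le r^2/2$ has }\ \nu(A_{m/|m|})\ge\tfrac12 .
\end{equation}

\subsection{Deriving the barrier}

The pairwise part of $bU$ is $\frac\chi2x^{\top}Gx$, where $\chi=b\sqrt{2c_2}$ and $G$ is a GOE matrix with limiting spectrum $[-2,2]$. For $\lambda>1$, the event that its top eigenvalue $\lambda_1$ exceeds $\lambda+1/\lambda$ has rate \cite{BDG}
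\[
\mathcal I(\lambda)=\tfrac14(\lambda^2-\lambda^{-2})-\log\lambda .
\]

\begin{lemma}\label{lem:spike}
Let $c_2>0$ and $b<\beta_c$. Then $\chi<1$, and for every $\lambda>1/\chi$ there is $y>0$ with $J_b(y)\le\mathcal I(\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $\beta/2\le b<\beta_c$.

(a) $I(b)\ge c(b)>0$, and for every $\kappa>0$ there is $y>0$ with $J_b(y)\le I(b)+\kappa$.

(b) If $c_2=0$, there is $r>0$, independent of $b$, such that $I(b)=J^r_b(0)$. Moreover $\cT_{b'}(m)\le0$ whenever $q(m)\le4r^2$ and $0\le b'\le2\beta_c$.
\end{lemma}

\emph{Proof.} Equation~\eqref{eq:norm} and $i(m)\ge m^2/2$ give
\begin{equation}\label{eq:smallq}
\cT_b(m)\le\tfrac q2\big(\chi\lambda_1-1-\chi^2+C\sqrt q\big).
\end{equation}
Suppose $F(b)>y>0$. Apply Lemma~\ref{lem:pure}(a) to $\bm\pi^b$, and then Lemma~\ref{lem:pure}(b). We obtain a pure restriction of $\bm\pi^b$ with $f_b>y-o(1)$, whose mean has $\cT_b(m)>0$. If $q(m)\ge4r^2$, then $X_r(b)>0$ by Eq.~\eqref{eq:cheb}. Otherwise $\chi\lambda_1>1+\chi^2-2Cr$.

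If $c_2=0$ and $r$ is small, the second alternative is impossible, and Eq.~\eqref{eq:smallq} gives the last assertion of (b). Thus $J_b^r(0)\le J_b(y)\le J_b^r(y)$, and Eq.~\eqref{eq:lip} proves the lemma.

If $c_2>0$, put $I_2=\mathcal I(1/\chi)>0$. Choose $r$ so that the second alternative has rate at least $I_2-\kappa/2$. For small $y$, Eq.~\eqref{eq:lip} and Lemma~\ref{lem:spike} give
\[
\min\{J^r_b(0),\,I_2-\kappa/2\}\le I(b)\le J_b(y)\le\min\{J_b^r(0)+\kappa,\,I_2+\kappa/2\}.
\]
This proves (a). \hfill$\square$

\section{Locating the transition}

We now prove Theorem~\ref{thm:tune}. Write $I=I(\beta)\ge c(\beta)$, and fix $0<\kappa<c(\beta)\min\{1/3,\,2u/\beta\}$. Choose $y\in(0,1]$ with $J_\beta(y)\le I+\kappa$.

We first show that an excess free energy $y$ typically brings an entropy deficit. Suppose that $F(\beta)>y$ but $\beta F'(\beta)\le2y$. Let $b=(1-w)\beta$ and $y'=(1-3w)y$, with $w>0$ small. Equation~\eqref{eq:tangent} gives $F(b)>y'$. By Lemma~\ref{lem:mono},
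\[
J_b(y')\ge y'+(1+2w)J^*_\beta(y')\ge J_\beta(y')+2wI .
\]
Concavity of $\sqrt{J_\beta}$ on $(0,y]$ gives $J_\beta(y')\ge J_\beta(y)-6w[J_\beta(y)-I]$. Hence
\[
J_b(y')\ge J_\beta(y)+2w(I-3\kappa)>J_\beta(y).
\]
So, conditionally on $F(\beta)>y$, we have $\beta F'(\beta)>2y$ with probability tending to one. We also have $F(\beta)\le3y/2$, since $J_\beta$ is strictly increasing. By Eq.~\eqref{eq:deficit}, $d>y/2$.

Set $\delta_0=y/2$. For $0<\delta<\delta_0$, Lemma~\ref{lem:basic}(b) yields
\begin{equation}\label{eq:lower}
\PP(\cL_\delta)\ge e^{-N(I+\kappa)-o(N)} .
\end{equation}
For $0<b\le\beta-u$ and any $\epsilon>0$, Eq.~\eqref{eq:mono} gives $J_b(\epsilon)\ge(1+2u/\beta)I>I+\kappa$. Together with Lemma~\ref{lem:basic}(a), this shows that $F(b)\to0$ under $\PP_\delta$. The convergence is uniform because Eq.~\eqref{eq:norm} bounds $F'$.

On $\cL_\delta$, Lemma~\ref{lem:basic}(a) allows us to assume $F(\beta)\ge-\epsilon$. Then $\beta F'(\beta)\ge\delta-2\epsilon$, and Eq.~\eqref{eq:tangent} gives the lower bound on $F(\beta+w)$. For small $w$ this bound is positive. By Eq.~\eqref{eq:mono}, the rate of $\cL_\delta$ is therefore at least $I(\beta_1)\ge c(\beta_1)$, where $\beta_1=(\beta+\beta_c)/2$. This proves (a) and (b).

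Finally, a limit of $F$ that was analytic at every point of $[\beta-u,\beta]$ would vanish in a neighbourhood of $\beta$. This contradicts (b). \hfill$\square$

\section{Coexistence of a fluid and a condensate}\label{sec:coex}

We next prove Theorem~\ref{thm:coex}. Let $c_2=0$, take $r$ from Lemma~\ref{lem:barrier}(b), and put $I_N=-\frac1N\log\PP(X_r(\beta)>0)$. Along our subsequence, $I_N\to I=I(\beta)$.

\subsection{Mass outside the fluid is ordered}

Let $B$ be the set of configurations with $s_\sigma$ in a given interval. Fix $s_0\in(0,\beta)$ and $y>0$. Consider the event $\mathcal O(B)$ that $\bm\pi(B)\ge e^{-\epsilon N}$ and that at least one of the following holds:
\[
\text{(i) } s\ge s_0\text{ on }B;\qquad\text{(ii) } s\le-s_0\text{ on }B;\qquad\text{(iii) } F(\beta)>y .
\]
Here $\epsilon$ is small compared with $s_0^2$ and $y$.

We may assume $F(\beta)\ge-\epsilon$. Lemma~\ref{lem:pure}(a) gives a pure $\nu=\bm\pi(\cdot\mid B')$ with $B'\subset B$ and $f_\beta(\nu)\ge-3\epsilon$. By Eq.~\eqref{eq:fb}, $f_b(\nu)>\epsilon$ for $b=\beta+s_0$, $\beta-s_0$ or $\beta$, in the three cases respectively. Thus the mean $m$ of $\nu$ has $\cT_b(m)>0$, which forces $q(m)>4r^2$.

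Now apply Eq.~\eqref{eq:cheb} and Lemma~\ref{lem:pure}(b) at any other fixed $b$. On $\mathcal O(B)$, outside a negligible event,
\begin{equation}\label{eq:ordered}
\min\Big\{X_r(b),\ \max_{q(m)\ge4r^2}\cT_b(m)\Big\}\ \ge\ \min_{\sigma\in B}\,(b-\beta)s_\sigma-\tfrac12(b-\beta)^2-4\epsilon .
\end{equation}

\subsection{Suppression of intermediate components}

An ordered state with nearly the energy of the fluid would survive to a higher temperature, where it is more expensive. To quantify this, let $B\subset\{s\le u\}$ and $\epsilon<u^2/8$. Equation~\eqref{eq:ordered} gives $X_r(\beta-u)>-2u^2$. By Eqs.~\eqref{eq:lip} and \eqref{eq:mono}, this has rate at least
\[
I(\beta-u)-Cu^2\ge I+2uI/\beta-Cu^2 .
\]
We fix $u$ so small that the right side exceeds $I+u\,c(\beta)/\beta$, and set $\ell_0=\beta u$. The rest of the proof uses only the following property of $\ell_0$.

\medskip
\noindent(S) \emph{For every $s_1<\ell_0/\beta$ there is $c'>0$, independent of $s_0$ and $y$, such that $\mathcal O(B)$ has rate at least $I+c'$ whenever $B\subset\{s\le s_1\}$ and $\epsilon$ is small enough.}

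\subsection{The probability and the components of a level set}

Given $\delta\in(0,\ell_0)$, choose $s_1$ with $\delta<\beta s_1<\ell_0$. Take $y$ so small that $J_\beta(y)<I+c'$ and $\beta s_1-2y>\delta$. Conditionally on $F(\beta)>y$, case (iii) of (S) shows that $\bm\pi\{s\le s_1\}\to0$. Also $F(\beta)\le2y$ with probability tending to one. Since $s$ is bounded, $d>\delta$. Letting $y\to0$ and using Lemma~\ref{lem:basic}(b), we get $\PP(\cL_\delta)\ge e^{-NI-o(N)}$.

Conversely, on $\cL_\delta\cap\{F(\beta)\ge-\epsilon\}$ the set $\{s\ge\delta/2\beta\}$ has mass bounded away from zero. Equation~\eqref{eq:ordered} at $b=\beta$ gives $X_r(\beta)\ge-4\epsilon$. By Eq.~\eqref{eq:lip}, this has rate at least $I-C\epsilon$. Part (a) follows.

Under $\PP_\delta$ we now have $F(\beta)\to0$, by Eq.~\eqref{eq:mono} and Lemma~\ref{lem:basic}(a). Hence $z_\sigma=\beta s_\sigma+o(1)$. By cases (i) and (ii) of (S), the sets $\{s_0\le s\le s_1\}$ and $\{s\le-s_0\}$ have exponentially small mass. This is the decomposition in (b). The bounds on $\alpha$ follow from $\sum_\sigma\pi_\sigma z_\sigma\to\delta$ and $z_\sigma\le h^\triangle$.

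For (c), note that $\pi^b_\sigma\propto\pi_\sigma e^{N(b-\beta)s_\sigma}$. At $b=\beta\pm w_N$, each component changes by a factor $e^{o(N)}$, so sets of exponentially small mass remain so. At $\beta+w_N$, the odds of the condensate against the fluid grow by at least $e^{Nw_N\ell_0/2\beta}$. At $\beta-w_N$ they shrink by at least the same factor. Equation~\eqref{eq:deficit} then gives the two entropies. \hfill$\square$

\section{The mass of the condensate at weak coupling}

It remains to prove Theorem~\ref{thm:exact}. The next lemma is proved in Appendices~\ref{app:saddle} and \ref{app:build}.

\begin{lemma}\label{lem:exact}
Let $\xi(x)=x^p$ with $p\ge3$. There is a neighbourhood of $(\vartheta_p,q_p)$ such that, for small $b$ and $|y|$, the function $\theta y-\Lambda_b(\theta,q)$ has exactly one stationary point with $(b^2\theta,q)$ in it. This pair tends to $(\vartheta_p,q_p)$ as $(b,y)\to0$. The stationary value $\cJ(b,y)$ is smooth, with
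\begin{equation}\label{eq:deriv}
\partial_y\cJ=\theta,\qquad\partial_b\cJ=-\theta(\theta-1)\,b\,q^p .
\end{equation}
Moreover, the following holds for $\beta<\beta_0(p)$.

(a) For $(b,y)$ near $(\beta,0)$, the event $\max_{q(m)\ge4r^2}\cT_b(m)\ge y$ has rate at least $\cJ(b,y)$.

(b) For small $y>0$, $J_\beta(y)\le\cJ(\beta,y)$.
\end{lemma}

Apply Eq.~\eqref{eq:ordered} to the whole cube, in case (iii) and at $b=\beta$. With (a), this gives $I(\beta)\ge\cJ(\beta,0)$. By (b), equality holds. Thus the barrier is $I=-\Lambda_\beta(\theta,q)$.

By Eq.~\eqref{eq:deriv}, for fixed $s$,
\[
\cJ\big(b,\,(b-\beta)s-\tfrac12(b-\beta)^2\big)=I+\theta\,(b-\beta)\,(s-\ell/\beta)+O\big((b-\beta)^2\big).
\]
If $B\subset\{s\le s_1\}$ with $s_1<\ell/\beta$, take $b$ slightly below $\beta$ in Eq.~\eqref{eq:ordered}. Then (a) shows that $\mathcal O(B)$ has rate strictly above $I$. So (S) holds with $\ell_0=\ell$, and the conclusions of Theorem~\ref{thm:coex} follow.

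If $B=\{s\ge s_2\}$ with $s_2>\ell/\beta$, take $b$ slightly above $\beta$. Again the rate exceeds $I$. The condensate therefore has $z_\sigma=\ell+o(1)$, and Eq.~\eqref{eq:deficit} gives $\alpha\ell\to\delta$. Finally, a deficit $\delta>\ell$ forces such a set $B$ to have macroscopic mass, which proves the last assertion. \hfill$\square$

\section{Conclusions}

For zero-field mean-field Ising models, a small extensive entropy deficit is enough to bring a phase transition close to the temperature at which the entropy is measured. This holds throughout the paramagnetic phase, however far the unconstrained ensemble is from its own transition.

Without pairwise terms, the sample pays once for an ordered state whose free energy matches that of the fluid. It then meets the constraint by adjusting the relative weight of the two phases, at no further exponential cost. Condensation on the simplex can be read in the same way, with Eq.~\eqref{eq:simplex} as the lever rule for an ordered phase of zero entropy.

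The explicit barrier and latent entropy have been proved only for pure models at weak coupling. At other paramagnetic temperatures we have not shown that $I_N$ converges. When pairwise terms are present, Theorem~\ref{thm:tune} locates the transition but does not determine its order.

\appendix

\section{Gaussian estimates}\label{app:gauss}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) We follow a convexity argument of Talagrand \cite{TalagrandBook}. Let $R=\sigma\cdot\sigma'/N$ for two independent samples of $\bm\pi^b$. Then $|\nabla_gF|^2=b^2\langle\xi(R)\rangle/N$, and Gaussian integration by parts gives $\EE F'=-b\,\EE\langle\xi(R)\rangle\le0$. So $F\to0$ on $[0,\beta_c)$. By convexity $F'\to0$ there, in mean and in probability. In particular $d\to0$ and $\langle\xi(R)\rangle\to0$.

For any $\eta>0$, the set $\{F\ge-\epsilon/2,\ |\nabla_gF|\le\eta/\sqrt N\}$ thus has probability tending to one. By convexity in $g$, a point with $F<-\epsilon$ is at distance at least $\epsilon\sqrt N/2\eta$ from this set. Gaussian isoperimetry bounds the probability of such points by $e^{-N\epsilon^2/8\eta^2}$.

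(b) Let $g'$ be an independent copy of $g$. Each $g_\phi=g\cos\phi+g'\sin\phi$ has law $\PP$. Except with probability $e^{-N^2}$, both energy functions are bounded by $N^2$ on the cube, and then $|\partial_\phi d(g_\phi)|=O(N^3)$. If also $d(g)\ge\delta\ge d(g')$, one of $O(N^3/\varepsilon_N)$ equally spaced angles in $[0,\pi/2]$ has $g_\phi\in\cL_\delta$. Since $\PP(d\le\delta)\to1$, a union bound finishes the proof.

\subsection{Proof of Lemma~\ref{lem:gap}}

(a) For every $\epsilon>0$, $\PP_b^*(|F|\le\epsilon)\ge e^{-\epsilon N}\PP(|F|\le\epsilon)\ge\frac12e^{-\epsilon N}$. Gaussian concentration under $\PP_b^*$ then forces $F\to0$.

(b) Put $\tau=(\beta_c^2-\beta_1^2)/2$ and $b'^2=b^2+\tau$. Write
\begin{equation}\label{eq:split}
b'U=bU_1+\sqrt\tau\,U_2 ,
\end{equation}
with $U_1,U_2$ independent copies of $U$. Quantities at $b$ refer to $U_1$, and those at $b'$ to $U$. Let $k=\tau\xi(r)^2/32$ and $\gamma=\min\{k,k^2/\beta_c^2\}$, and let $A=A_v$ attain $X_r(b)$. In the ensemble planted at $b'$, with planted configuration $\sigma$,
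\[
\PP^*\big(\sigma\in A,\ X_r(b)>-\gamma\big)=\EE\big[W_b(A);\,X_r(b)>-\gamma\big]\ge e^{-\gamma N}\,\PP(X_r(b)>-\gamma).
\]
Given $U_1$ and the event $\sigma\in A$, the planted law of $U_2$ has density $D=W_{b'}(A)/W_b(A)$. The event $U_2(\sqrt Nv)\ge\frac12\sqrt\tau N\xi(r)$ has probability tending to one under this law, and at most $e^{-4kN}$ under $\PP$. Hence $D\ge e^{3kN}$ with conditional planted probability tending to one. It follows that
\[
\PP^*(F(b')\ge2k)\ge\tfrac12e^{-\gamma N}\,\PP(X_r(b)>-\gamma).
\]
By (a) and concentration, the left side is at most $e^{-2k^2N/\beta_c^2+o(N)}$. So $\PP(X_r(b)>-\gamma)\to0$.

\subsection{Proof of Lemma~\ref{lem:mono}}

Both rates are strictly increasing, so they are also the rates of $\{y<F\le y+\epsilon\}$. On this event $e^{Ny}\le W_b\le e^{N(y+\epsilon)}$, which proves the identity.

For the inequality, use Eq.~\eqref{eq:split} with $\tau=b'^2-b^2$, and plant at $b'$. Then $U_1$ has law $\PP_b^*$, and $\EE^*[W_b/W_{b'}\mid U_1]=1$. Let $E_1=\{F(b)>y+\epsilon\}$ and $E_2=\{F(b')>y\}$. Markov's inequality gives $\PP^*(E_1\cap E_2)\ge\frac12\PP^*(E_1)$.

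Once the planted configuration is fixed, the couplings of $U_1$ and $U$ are shifted standard Gaussians with correlation $\rho=b/b'$. Nelson's hypercontractive inequality \cite{Nelson} gives, for every $n>0$,
\[
\PP^*(E_1\cap E_2)\le\PP^*(E_1)^{n/(n+\rho^2)}\,\PP^*(E_2)^{1/(1+n)} .
\]
Therefore $J^*_{b'}(y)\le\rho^2\frac{1+n}{n+\rho^2}\,J^*_b(y+\epsilon)$. Let $n\to\infty$ and $\epsilon\to0$.

\section{Free energy of pure states}\label{app:pure}

Here we prove Lemma~\ref{lem:pure}.

(a) Reveal spins at independent uniform positions. The average conditional entropy of the next spin lies in $[0,\log2]$, so at one of the first $k$ steps it decreases by at most $(\log2)/k$. This decrease is the average conditional mutual information of two spins. By Pinsker's inequality, for some set of at most $k$ positions the conditional covariance has mean squared Frobenius norm at most $2N^2(\log2)/k$. For $k\ge4/\eta^2$, the $\eta$-pure subcubes carry at least half of the mass. There are at most $2^k$ of them.

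(b) Take a grid of $(C/\sqrt\eta)^N$ points $m$ with $|m_k|\le1-\sqrt\eta$, which approximates every point of $[-1,1]^N$ to within $\sqrt\eta$ in each coordinate. For a grid point $m$, let $\nu_m$ be the product distribution with mean $m$. Put $x=\sigma-m$ and
\[
U^m(\sigma)=U(\sigma)-U(m)-\nabla U(m)\cdot x .
\]
Write $t=m\cdot x/N$, $t'=m\cdot x'/N$ and $R=x\cdot x'/N$. The covariance of $U^m$ is $N\mathcal C(\sigma,\sigma')$, where $\mathcal C$ consists of the terms of $\xi(q+t+t'+R)$ of degree at least two in each of $x$ and $x'$. Hence
\begin{equation}\label{eq:cov}
|\mathcal C(\sigma,\sigma')|\le C(t^2+t'^2+R^2),\qquad
\mathcal C(\sigma,\sigma)=1-\xi(q)-(1-q)\xi'(q)+O(|t|).
\end{equation}

Let $\mathcal P_m$ be the set of $\nu$ with $\|\langle xx^\top\rangle_\nu\|_F\le2\eta N$. Every $\eta$-pure $\nu$ belongs to $\mathcal P_m$ for a grid point near its mean. For $\nu\in\mathcal P_m$ we have $\langle R^2\rangle\le4\eta^2$, $\langle t^2\rangle\le2\eta$ and $|\langle x\rangle|^2\le2\eta N$. Define
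\[
V(\sigma)=bU^m(\sigma)-\tfrac12b^2N\mathcal C(\sigma,\sigma),\qquad
\phi_m(\nu)=\langle V\rangle_\nu-\mathrm{KL}(\nu\|\nu_m),\qquad
\phi_m^*=\sup_{\nu\in\mathcal P_m}\phi_m(\nu).
\]
Equations~\eqref{eq:norm} and \eqref{eq:cov} give, for $\nu\in\mathcal P_m$,
\begin{equation}\label{eq:decomp}
f_b(\nu)=\cT_b(m)+\phi_m(\nu)/N+O\big(\sqrt\eta\,\log(1/\eta)\big).
\end{equation}

By Eq.~\eqref{eq:cov}, $\phi_m^*$ is a supremum of affine functions of $g$ with slopes of norm at most $C\sqrt{\eta N}$. It deviates from its mean by more than $\epsilon N/2$ with probability at most $2e^{-c\epsilon^2N/\eta}$. For small $\eta$, the union of these events over the grid is negligible.

Let $Y=\langle e^V\rangle_{\nu_m}$. Then $\phi_m^*\le\log Y$ and $\EE Y=1$, so $\EE\phi_m^*\le0$. Equation~\eqref{eq:decomp} and the uniform continuity of $\cT_b$ prove (b).

(c) The distribution $\nu=e^V\nu_m/Y$ has $\phi_m(\nu)=\log Y$. Under $\nu_m\otimes\nu_m$, the variables $\sqrt Nt$, $\sqrt Nt'$ and $\sqrt NR$ are uniformly sub-Gaussian. So, for small $b$,
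\[
\EE\big[Y^2\big(1+N\langle R^2\rangle_\nu\big)\big]=\big\langle(1+NR^2)\,e^{b^2N\mathcal C}\big\rangle_{\nu_m\otimes\nu_m}\le C .
\]
By the Paley--Zygmund and Markov inequalities, with probability bounded away from zero we have $Y\ge1/2$ and $\nu\in\mathcal P_m$. Concentration gives $\EE\phi_m^*\ge-C\sqrt N$. The same union bound and Eq.~\eqref{eq:decomp} prove (c).

\section{Ordering through pairwise couplings}\label{app:spike}

Here we prove Lemma~\ref{lem:spike}. Let $\lambda>\max\{1,1/\chi\}$. Define a law $\mathbb Q$ by replacing $G$ with $G+\lambda\zeta\zeta^\top/N$. Here $\zeta$ is an independent standard Gaussian vector, conditioned on the typical event $\big||\zeta|^2-N\big|\le N^{2/3}$.

For $\omega>\lambda_1$, a Gaussian integral gives
\[
\frac{d\mathbb Q}{d\PP}=\EE_\zeta\exp\Big(\frac\lambda2\zeta^\top G\zeta-\frac{\lambda^2|\zeta|^4}{4N}\Big)
\le e^{N[(\lambda\omega-1)/2-\lambda^2/4]+o(N)}\det\big(\lambda(\omega-G)\big)^{-1/2}.
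\]
Under $\mathbb Q$ the spectrum converges to the semicircle law, and $\lambda_1\to\lambda+1/\lambda$ \cite{BGN}. At $\omega=\lambda+1/\lambda$, the semicircle average of $\log(\omega-x)$ is $\log\lambda+1/(2\lambda^2)$. Letting $\omega$ decrease to this value, we get $\frac1N\log(d\mathbb Q/d\PP)\le\mathcal I(\lambda)+o(1)$ in $\mathbb Q$-probability. It remains to find $y>0$ with $\mathbb Q(F(b)>y)\to1$.

For any $h$, the added energy satisfies
\[
\frac{\chi\lambda}{2N}(\zeta\cdot\sigma)^2\ge h\,\zeta\cdot\sigma-\frac{Nh^2}{2\chi\lambda}.
\]
Let $Y=\langle e^{h\zeta\cdot\sigma}\rangle$, averaged in the unperturbed Gibbs distribution. Fix a small $r$, take $\gamma$ from Lemma~\ref{lem:gap}(b), and set $h^2=\gamma/2$. With probability tending to one, pairs of samples with overlap at least $r$ have Gibbs mass at most $e^{-Nh^2}$. For unconditioned $\zeta$ we then have
\[
\EE_\zeta Y=e^{Nh^2/2},\qquad \EE_\zeta Y^2\le2e^{Nh^2r}(\EE_\zeta Y)^2 .
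\]
Since $\log Y$ is $h\sqrt N$-Lipschitz in $\zeta$, the Paley--Zygmund inequality and concentration give $\log Y\ge Nh^2(\frac12-\sqrt{2r})-o(N)$ in probability. Thus, under $\mathbb Q$,
\[
F(b)\ge\frac{h^2}2\Big(1-2\sqrt{2r}-\frac1{\chi\lambda}\Big)-o(1),
\]
which is positive for small $r$.

If $\chi>1$, we could let $\lambda\downarrow1$ at fixed $y$ and obtain $J_b(y)=0$. This contradicts $J_b(y)\ge y$. Hence $b\sqrt{2c_2}\le1$ for every $b<\beta_c$, so the inequality is strict.

\section{The saddle point}\label{app:saddle}

Here we prove Lemma~\ref{lem:exact}, except for part (b).

\subsection{Existence and uniqueness}

The series $j(q)=\sum_{k\ge1}q^k/[2k(2k-1)]$ has positive coefficients. So $qj'/j$ has a positive derivative, and it runs from $1$ to $\infty$ on $(0,1)$. Hence $j^2/\xi$ has a unique, nondegenerate minimum $q_p$, where $2qj'=pj$. There we also have $2qj''>(p-2)j'$. Since $2j'+4qj''=1/(1-q)$, this reads
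\begin{equation}\label{eq:stable}
2(p-1)(1-q_p)\,j'(q_p)<1 .
\end{equation}

Put $\theta=\vartheta/b^2$. The expectation in Eq.~\eqref{eq:Lambda} becomes a Laplace integral with exponent $b^{-2}[\vartheta\log\cosh t-t^2/2\xi'(q)]$. Because $\vartheta_p\xi'(q_p)=2j'(q_p)>1$, this exponent has two symmetric nondegenerate maxima for parameters near $(\vartheta_p,q_p)$. Laplace's method therefore applies together with derivatives in the parameters. Using $\log\cosh t=\max_m[tm-i(m)]$, we find that, as $b\to0$, $b^2\Lambda_b$ converges in $C^2$ to
\[
\Lambda^0(\vartheta,q)=\max_{0\le x\le1}\Big\{\frac{\vartheta^2}2\big[\xi(q)+\xi'(q)(x-q)\big]-\vartheta j(x)\Big\}.
\]
The point $(\vartheta_p,q_p)$ is stationary, with $x=q_p$. At this point,
\[
\Lambda^0=-\frac{j^2}{2\xi},\qquad
\partial_\vartheta^2\Lambda^0=\xi+\frac{j'^2}{\vartheta j''}>0,\qquad
\det\nabla^2\Lambda^0=-\frac{\vartheta\xi\xi''}{4j''}\Big(\frac{j^2}\xi\Big)''<0 .
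\]
By the implicit function theorem there is a rectangle $\Theta\times\mathcal Q$ around this point in which, for small $b$ and $|y|$, the stationary point is unique. It depends smoothly on $(b,y)$ for $b>0$, and
\begin{equation}\label{eq:minmax}
\cJ(b,y)=\min_{q\in\mathcal Q}\ \max_{b^2\theta\in\Theta}\,\big[\theta y-\Lambda_b(\theta,q)\big].
\end{equation}
Let $\EE_\theta$ denote the average over $Y\sim\mathcal N(0,\hat q)$ reweighted by $\cosh^\theta Y$. The saddle-point equations are
\begin{equation}\label{eq:sp}
q=\EE_\theta\tanh^2Y,\qquad y=\EE_\theta\log\cosh Y-\tfrac12\hat q-(\theta-\tfrac12)\hat c .
\end{equation}
Differentiating the stationary value and using the first equation gives Eq.~\eqref{eq:deriv}.

\subsection{Upper bound on the probability}

We use the comparison underlying Guerra's replica-symmetric bound \cite{Guerra}. On $\{q(m)=q\}$, consider the Gaussian fields $bU(m)+\sqrt{N\hat c}\,Z$ and $\sqrt{\hat q}\,\zeta\cdot m$. Their variances are equal. The first has larger covariances, since $R^p\ge q^p+pq^{p-1}(R-q)$ for $|R|\le q$. Also
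\[
\max_m\Big[\sqrt{\hat q}\,\zeta\cdot m-\sum_ki(m_k)\Big]\le\sum_k\log\cosh\big(\sqrt{\hat q}\,\zeta_k\big).
\]
Slepian's inequality therefore yields, for $\theta>0$,
\[
\EE\exp\Big(\theta N\max_{q(m)=q}\cT_b(m)\Big)\le e^{N\Lambda_b(\theta,q)} .
\]
By Eq.~\eqref{eq:norm}, shrinking $m$ to the next of $N$ equally spaced values of $q\in\mathcal Q$ lowers $\cT_b$ by at most $O(1/N)$. Markov's inequality and Eq.~\eqref{eq:minmax} thus prove (a) for $q(m)\in\mathcal Q$.

Now let $q=q(m)\ge4r^2$ lie outside $\mathcal Q$. Since $j$ is convex, $\cT_b(m)\ge y$ implies
\[
\max_{q(x)=1}\frac{U(x)}N\ge\frac{j(q)+y}{b\,q^{p/2}} .
\]
The left side has mean at most a constant $C_p$ and is $N^{-1/2}$-Lipschitz. Outside $\mathcal Q$, the ratio $j^2/2\xi$ exceeds its minimum by a fixed amount, and $b^2\cJ(b,0)$ tends to that minimum. Choose $\beta_0(p)$ small, and then $|y|$ small in terms of $r$. Gaussian concentration gives a rate larger than $\cJ(b,y)$, which completes the proof of (a).

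\section{Constructing the ordered state}\label{app:build}

Here we prove Lemma~\ref{lem:exact}(b). We explore the planted energy function along orthogonal increments, as in the constructions of Bolthausen and Subag \cite{explore}, and tilt the Gaussian variables met on the way. Let $(\theta,q)$ solve Eq.~\eqref{eq:sp} at $(\beta,y)$, and put $a=\theta-1>0$. By Lemma~\ref{lem:mono}, it suffices to show that $J^*_\beta(y)\le ay-\Lambda_\beta(\theta,q)$.

\subsection{The single-site process}

Let $(Y_t)_{t\le\hat q}$ be a Brownian motion with unit drift, started at zero and reweighted by $\cosh^aY_{\hat q}$. Put $T=\tanh Y_{\hat q}$ and $M_t=M_t(Y_t)=\EE[T\mid Y_t]$. Then $M$ is a martingale and $Y$ has drift $1+aM_t$. The law of $Y_{\hat q}$ is that of $\EE_\theta$ multiplied by $1+T$. By symmetry and Eq.~\eqref{eq:sp}, $\EE T=\EE T^2=q$.

Computing the relative entropy of the reweighting directly, and by Girsanov's theorem, gives
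\begin{equation}\label{eq:kl}
\frac{a^2}2\int_0^{\hat q}\EE M_t^2\,dt=a\,\EE_\theta\log\cosh Y-\log\EE\cosh^\theta\!\big(Z\sqrt{\hat q}\big)+\frac{\hat q}2=ay-\Lambda_\beta+\frac{a^2}2\hat c .
\end{equation}

Let $\Gamma(\rho)=\EE M_t^2$ at $t=\beta^2\xi'(\rho)$. Then $v=q-\Gamma(\rho)$ equals $\EE\,\mathrm{Var}(T\mid Y_t)$, so $v\le q(1-q)$. Conditionally on $Y_t$, Gaussian integration by parts gives
\[
\mathrm{Var}(T)\le\mathrm{Cov}(T,Y_{\hat q})=(\hat q-t)\big[\EE(1-T^2)+a\,\mathrm{Var}(T)\big].
\]
Averaging, and using $\hat q-t\le\beta^2\xi''(q)(q-\rho)$, we obtain
\[
q-\Gamma(\rho)\le\beta^2\xi''(q)(1-q)(1+aq)\,(q-\rho).
\]
As $\beta,y\to0$, the prefactor tends to the left side of Eq.~\eqref{eq:stable}. We may thus assume that it is below one. The sequence $\rho_0=0$, $\rho_{n+1}=\Gamma(\rho_n)$ then increases strictly to $q$. Set
\[
t_n=\beta^2\xi'(\rho_n),\qquad\Delta_n=t_{n+1}-t_n,\qquad v_n=\beta^2\int_{\rho_n}^{\rho_{n+1}}\xi''(\rho)(\rho_{n+1}-\rho)\,d\rho .
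\]
These numbers satisfy
\begin{equation}\label{eq:sum}
\sum_{n\ge0}(\Delta_n\rho_{n+1}-v_n)=\beta^2\int_0^q\rho\,\xi''(\rho)\,d\rho=\hat c .
\end{equation}

\subsection{Exploring the energy function}

In the planted ensemble, $U(x)=U_0(x)+\beta N\xi(\bm1\cdot x/N)$, where $U_0$ has law $\PP$. We choose points $\tilde m^0=0,\tilde m^1,\dots,\tilde m^k$ adaptively, with orthogonal increments and $q(\tilde m^n)=\rho_n$. Let $V_n$ be the span of $\tilde m^1,\dots,\tilde m^n$.

Suppose that $U_0$ and $\nabla U_0$ have been revealed on $V_n$. By rotation invariance, the terms of $U_0$ of degree at least two in $V_n^\perp$ are independent of these data. So, on $V_n^\perp$, the field
\[
x\mapsto\beta\big[U_0(\tilde m^n+x)-U_0(\tilde m^n)-\nabla U_0(\tilde m^n)\cdot x\big]
\]
is conditionally centred Gaussian, with covariance $\beta^2N[\xi(\rho_n+R)-\xi(\rho_n)-\xi'(\rho_n)R]$, where $R=x\cdot x'/N$.

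At $x=\tilde m^{n+1}-\tilde m^n$, its value $e_n$ is $\mathcal N(0,Nv_n)$. Its gradient in $V_{n+1}^\perp$ is an independent isotropic Gaussian of variance $\Delta_n$. We complete this gradient, with auxiliary Gaussians in $V_{n+1}$, to a vector $w^n\sim\mathcal N(0,\Delta_nI_N)$. All the $e_n$ and $w^n$ are then independent, and summing the increments gives
\begin{equation}\label{eq:energy}
\beta U_0(\tilde m^k)=\sum_{n<k}\big[e_n+w^n\cdot(\tilde m^k-\tilde m^{n+1})\big].
\end{equation}

The points are chosen as follows. Start from $x^0=0$ and set, coordinate by coordinate,
\[
m^{n+1}=M_{t_n}(x^n),\qquad x^{n+1}=x^n+\Delta_n(1+a\,m^{n+1})+w^n .
\]
The increment $\tilde m^{n+1}-\tilde m^n$ is the projection of $m^{n+1}$ on $V_n^\perp$, rescaled to the required length. If the projection vanishes, any direction in $V_n^\perp$ is used. In particular $\tilde m^1=q\bm1$, so $\bm1\cdot\tilde m^k=Nq$.

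\subsection{Tilting the exploration}

Let $\mathbb Q$ be the law under which $e_n$ has mean $Nav_n$, and the coordinates of $(x^n)_{n\le k}$ are independent copies of $(Y_{t_n})_{n\le k}$. By Girsanov's theorem, its relative entropy per spin with respect to the planted law is at most
\[
\frac{a^2}2\sum_{n\ge0}\Big[v_n+\int_{t_n}^{t_{n+1}}\big(\EE M_t^2-\rho_{n+1}\big)\,dt\Big]=ay-\Lambda_\beta ,
\]
where we used Eqs.~\eqref{eq:kl} and \eqref{eq:sum}. An event whose $\mathbb Q$-probability tends to one therefore has planted rate at most $ay-\Lambda_\beta$.

Under $\mathbb Q$, the law of large numbers gives $m^n\cdot m^l/N\to\rho_{\min(n,l)}$. Hence $|\tilde m^n-m^n|=o(\sqrt N)$. The coordinates of $w^n$ are martingale increments. So $w^n\cdot m^{n+1}/N\to0$ and, for $n\le k-2$,
\[
w^n\cdot m^k/N\to\EE\big[(Y_{t_{n+1}}-Y_{t_n})T\big]-\Delta_n(q+a\rho_{n+1}).
\]
We insert this into Eq.~\eqref{eq:energy}, add the planted term $\beta^2\xi(q)=q\hat q-\hat c$, and use Eq.~\eqref{eq:sum}. As $N\to\infty$ and then $k\to\infty$,
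\[
\beta U(\tilde m^k)/N\to\EE[Y_{\hat q}T]-\theta\hat c .
\]
By Eq.~\eqref{eq:norm}, we may replace $\tilde m^k$ by $m^k\in[-1,1]^N$. Since $Y_{\hat q}T-i(T)=\log\cosh Y_{\hat q}$, Eq.~\eqref{eq:sp} gives
\[
\cT_\beta(m^k)\to\EE_\theta\log\cosh Y-\theta\hat c-\tfrac12(\hat q-\hat c)=y .
\]
Lemma~\ref{lem:pure}(c) now yields $J^*_\beta(y-\epsilon)\le ay-\Lambda_\beta$ for every small $\epsilon>0$. Continuity of $J_\beta^*$ completes the proof.

\end{document}
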